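# A Short Proof of the Regret Bound for Asynchronous Cooperative Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret and communication bounds of Min, He, Wang and Gu (2023) for $M$ agents that learn a linear MDP and exchange data asynchronously with a server. The proof rests on two lemmas. One is a telescoping inequality that controls both the exploration bonuses and the number of uploads. The other is a confidence bound obtained from the scalar Azuma–Hoeffding inequality. The published statement omits an additive term and a restriction on the ridge parameter; we restore both and show that it is false without them. Our proof also allows a smaller bonus, which lowers the communication from $\tilde O(dHM^2)$ to $\tilde O(dHM+HM^2/d)$ rounds at the same regret, where $d$ is the feature dimension and $H$ the horizon.

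## 1 Introduction

Agents facing the same environment can learn faster by pooling their data, but they may be unable to synchronize. Min et al. (2023) addressed this with a variant of LSVI-UCB (Jin et al., 2020) in which each agent decides alone when to contact a server. Their main theorem (Theorem 5.1 there) gives regret $\tilde O(d^{3/2}H^2\sqrt K)$ over $K$ episodes with $\tilde O(dHM^2)$ rounds of communication.

Their proof passes through ten lemmas. It rearranges the episodes, compares each agent's covariance matrix with that of all the data, and cuts time into doubling epochs. We avoid these steps by following the log-determinant of the server's matrix. Table 1 compares the two arguments.

| | Min et al. (2023) | This paper |
|---|---|---|
| Sum of bonuses | reordering, matrix comparison, doubling epochs, elliptical potential lemma | Lemma 6.1 |
| Number of uploads | separate count per epoch, imported from He et al. (2022) | Lemma 6.1 again |
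| Confidence bound | $M+1$ self-normalized vector sums, two regularizers, a cited covering lemma | two scalar sums and a grid (Lemma 6.2) |
| Rounds, up to logarithms | $dHM^2$ | $dHM+HM^2/d$ |

*Table 1: Two analyses of the same algorithm. The last row is for leading regret $\tilde O(d^{3/2}H^2\sqrt K)$.*

We make three contributions.

- We prove the theorem from scratch, with explicit constants. The only concentration tool is Azuma–Hoeffding, whose proof is included.
- We correct the statement. It needs an additive term $\tilde O(dH^2M)$ and the condition $\beta\gtrsim H\sqrt{d\lambda}$ on the bonus scale $\beta$ and ridge parameter $\lambda$. The term is tight up to a logarithm and the condition up to a constant. The published statement holds unchanged if $\lambda\le d$ and either $K\ge M^2/d$ or $M\le d^2H$.
- We remove a factor $d$ from one term of the bonus, which gives the saving in Table 1.

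**Notation.** Write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The point of $[a,b]$ nearest to $c$ is $[c]_{[a,b]}$. Logarithms are natural. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also suppresses logarithms.

## 2 Related Work

**Asynchronous bandits and RL.** The analysis of Min et al. (2023) extends that of He et al. (2022) for linear bandits, which followed Li and Wang (2022). From He et al. and Min et al. we keep the idea of writing the server's data as all data minus unsent data, and of bounding the unsent covariance through the trigger. The theorem of He et al. contains analogues of both of our corrections.

Later bandit papers retain the reordering and epochs (Fan et al., 2023) or the same inflation of the bonus (Yang et al., 2026). Li et al. (2023) treat asynchronous kernel bandits. As we recall, they number the server's updates chronologically and trigger on a sum of variances, so we claim no novelty for the analogous bookkeeping below. Dubey and Pentland (2021), Hsu et al. (2024) and Liang et al. (2026) study synchronous RL. We know of no other proof of the theorem of Min et al.

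**Single-agent and synchronous techniques.** Our stale batches adapt the bad epochs of Wang et al. (2020), here measured between consecutive uploads of one agent. Related arguments for batched learning appear in Han et al. (2020) and Wang et al. (2021). Bounding a trace by an increment of $\log\det$ is standard (Hazan et al., 2007). Optimism and the discretization of value functions follow Jin et al. (2020), and the decomposition into Bellman errors is as in Cai et al. (2020). We do not need the self-normalized inequality of Abbasi-Yadkori et al. (2011).

## 3 Preliminaries

### 3.1 Linear MDPs

Consider an episodic MDP with a finite action set, horizon $H$, deterministic rewards $r_h(s,a)\in[0,1]$ and transition kernels $P_h$. Write $P_hV(s,a)=\int V(s')P_h(ds'\mid s,a)$. Let $V_h^\pi$ be the value function of a policy $\pi$, and $V_h^\star$ the optimal one.

**Assumption 3.1.** There are a known feature map $\phi$ into $\mathbb R^d$ with $\|\phi\|_2\le1$, vectors $\gamma_h$ and vector measures $\mu_h$ such that
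$$r_h(s,a)=\langle\phi(s,a),\gamma_h\rangle,\qquad P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle.$$
Moreover, $\|\gamma_h\|_2\le\sqrt d$, and $\|\int V\,d\mu_h\|_2\le\sqrt d\,\|V\|_\infty$ for all bounded measurable $V$.

The last inequality is the sense in which Jin et al. and Min et al. use their normalization $\|\mu_h(\mathcal S)\|_2\le\sqrt d$.

### 3.2 Cooperation with Asynchronous Communication

In episode $k\in[K]$, one agent $m_k\in[M]$ starts from a state $s_{k,1}$. Both may depend arbitrarily on the past. The agent follows a policy $\pi_k$, producing states $s_{k,h}$, actions $a_{k,h}$, rewards $r_{k,h}$ and features $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$. It may then upload to the server and download from it, which counts as one round of communication. The regret is
$$R(K)=\sum_{k=1}^K\big[V_1^\star(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big].$$

## 4 The Algorithm

We restate Algorithm 2 of Min et al. (2023), whose parameters are $\alpha,\beta,\lambda>0$. For a set $D$ of episodes, put $G_h(D)=\sum_{k\in D}\phi_{k,h}\phi_{k,h}^\top$. Value iteration on $D$ sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,
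$$
\begin{aligned}
\Lambda_h&=\lambda I+G_h(D), & w_h&=\Lambda_h^{-1}\sum_{k\in D}\phi_{k,h}\big[r_{k,h}+V_{h+1}(s_{k,h+1})\big],\\
Q_h&=\big[\phi^\top w_h+\beta\|\phi\|_{\Lambda_h^{-1}}\big]_{[0,H-h+1]}, & V_h&=\max_aQ_h(\cdot,a).
\end{aligned}\tag{1}
$$

The server holds a set of episodes. Each agent holds a downloaded set and a buffer $B$. All of these start empty. In episode $k$, agent $m_k$ goes through two phases.

**Phase I: Interaction.** It acts greedily with respect to (1) for its downloaded set, then adds $k$ to $B$.

**Phase II: Communication.** It tests whether
$$\det\big(\Lambda_h+G_h(B)\big)>(1+\alpha)\det\Lambda_h\quad\text{for some }h\in[H].\tag{2}$$
If so, it empties $B$ into the server's set, downloads that whole set, and recomputes (1).

## 5 Main Results

### 5.1 Regret Upper Bound

For $\delta\in(0,1)$, define
$$L=d\log\Big(1+\frac K{\lambda d}\Big),\qquad \kappa=d\sqrt{1+M\alpha}+M\sqrt\alpha,\qquad T=\frac{8dHK(1+\beta)}{\delta\min\{1,\lambda\}}.$$

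**Theorem 5.1 (Regret Upper Bound).** Under Assumption 3.1, the numbers of communication rounds and of policy switches never exceed $H(M+e+e/\alpha)L$. If
$$\beta\ge20H\kappa\sqrt{\log T}+H\sqrt{d\lambda},\tag{3}$$
then with probability at least $1-\delta$,
$$R(K)\le2\beta H\sqrt{(e+M\alpha)KL}+\beta H\sqrt K+H^2ML.$$

The communication bound is $O(dH(M+1/\alpha)\log(1+K/(\lambda d)))$, as published. The published choice of $\beta$ is covered by the following corollary.

**Corollary 5.2 (Theorem 5.1 of Min et al., corrected).** Let $\tilde C=M\sqrt\alpha+\sqrt{1+M\alpha}$ and $c_\beta\ge140$, and put
$$\beta=c_\beta dH\tilde C\iota,\qquad \iota=\log\frac{(2+K)Hd\tilde C}{\delta\min\{1,\lambda,\alpha\lambda\}},\qquad \ell=\log\frac{2dK}{\delta\min\{1,\lambda\}}.$$
Suppose that $\beta\ge2H\sqrt{d\lambda}$, which is automatic for $\lambda\le d$. Then with probability at least $1-\delta$,
$$R(K)\le O\big(\beta\sqrt{1+M\alpha}\,H\sqrt{dK\ell}\big)+\min\{HK,\,H^2ML\}.\tag{4}$$
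The second term can be dropped if $K\ge M^2/d$ or $M\le d^2H$.

**Remark 5.3.** In $\kappa$, the term $M\sqrt\alpha$ is not multiplied by $d$. Take $\lambda=1$ and $\alpha=\min\{1/M,d^2/M^2\}$. Then $\kappa\le3d$, so (3) holds with $\beta=CdH\sqrt{\log(2dHK/\delta)}$ for a universal $C$. Theorem 5.1 gives regret $\tilde O(d^{3/2}H^2\sqrt K+dH^2M)$ with $\tilde O(dHM+HM^2/d)$ rounds.

### 5.2 Regret Lower Bounds

The published statement has only the first term of (4) and places no restriction on $\lambda$. Both corrections are necessary.

**Proposition 5.4.** Suppose the algorithm breaks ties in favor of the first action, and fix any $H,M,K,\alpha,\beta,\lambda$.

1. If $d\ge3$, some instance satisfying Assumption 3.1 has $R(K)\ge\frac18\min\{HK,dH^2M\}$.
2. If $d\ge2$ and $\beta\le H\sqrt{d\lambda/8}$, some such instance has $R(K)=HK/2$.

**Remark 5.5.** Fix $d\ge3$, $H$ and $\delta$. For $\lambda=1$, $\alpha=M^{-2}$ and $K=M$, the published bound grows as $\sqrt M\log^{3/2}M$, whereas part 1 gives regret linear in $M$. The published $\beta$ and regret bound are also constant in $\lambda\ge\max\{1,1/\alpha\}$, whereas part 2 gives regret $HK/2$ once $\lambda$ is large.

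## 6 Overview of the Analysis

### 6.1 Technical Challenges

The first difficulty is that an agent may act on a matrix far smaller than the server's. However, the server's log-determinant rises by at most $L$ in total. Each agent can therefore fall behind by more than one unit at most $L$ times.

The second is that whether an episode has been uploaded depends on later observations, so the noise in the server's data is not a martingale sum. However, the unsent data are specified by the agents' last upload times, and we take a union bound over all $(K+1)^M$ choices of these times. This costs a factor of about $\sqrt M$ on a sum whose scale is only $\sqrt{M\alpha}$, which explains the term $M\sqrt\alpha$.

### 6.2 Key Ingredients of the Proof

**Batches.** Let $B_1,\dots,B_N$ be the uploaded buffers in order of arrival. Append the nonempty buffers left after episode $K$ as $B_{N+1},\dots,B_J$. These *batches* partition $[K]$. Let $\Lambda_{j,h},w_{j,h},Q_{j,h},V_{j,h}$ be given by (1) for $D_j=B_1\cup\dots\cup B_j$, with $D_0=\emptyset$.

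Let $p(j)$ be the index of the preceding batch of the same agent, or $0$ if there is none. Then $p(j)\le N$, and every episode in $B_j$ is played with the downloaded set $D_{p(j)}$. Put
$$u_{k,h}=\|\phi_{k,h}\|_{\Lambda_{p(j),h}^{-1}}\quad(k\in B_j),\qquad x_{j,h}=\sum_{k\in B_j}u_{k,h}^2.$$

**The criterion as a trace.** For a buffer $B\subseteq B_j$, the matrix $X=\Lambda_{p(j),h}^{-1/2}G_h(B)\Lambda_{p(j),h}^{-1/2}\succeq0$ has trace $\sum_{k\in B}u_{k,h}^2$. The ratio of determinants in (2) is $\det(I+X)$, which lies between $1+\operatorname{tr}X$ and $e^{\operatorname{tr}X}$. Also $X\preceq(\operatorname{tr}X)I$. Hence
$$j\le N\ \Longrightarrow\ x_{j,h}>\log(1+\alpha)\ \text{ for some }h,\tag{5}$$
$$B\text{ fails (2)}\ \Longrightarrow\ \sum_{k\in B}u_{k,h}^2\le\alpha\ \text{ and }\ G_h(B)\preceq\alpha\Lambda_{p(j),h}\ \text{ for all }h.\tag{6}$$

**The two lemmas.** Call batch $j$ *stale at step $h$* if $\det\Lambda_{j,h}>e\det\Lambda_{p(j),h}$, and *fresh at step $h$* otherwise.

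**Lemma 6.1 (Potential).** At each step $h$, at most $ML$ batches are stale, and $\sum_{j\text{ fresh}}x_{j,h}\le eL$.

*Proof.* See Appendix B.1.

**Lemma 6.2 (Confidence).** Under (3), with probability at least $1-\delta/2$, for all $0\le j\le N$, all $h\in[H]$ and all state-action pairs,
$$\big|\phi^\top w_{j,h}-r_h-P_hV_{j,h+1}\big|\le\beta\|\phi\|_{\Lambda_{j,h}^{-1}}.$$

*Proof.* See Appendix B.2.

Appendix A deduces Theorem 5.1 from these lemmas.

## 7 Conclusion and Future Work

One potential controls both the regret and the communication of asynchronous LSVI-UCB, and scalar concentration suffices for its confidence bounds. We leave open whether the logarithm in the additive term is needed, and whether $\tilde O(dHM)$ rounds give the same regret when $M\gg d^2$.

## Appendix A. Proof of the Regret Upper Bound

### A.1 Proof of Theorem 5.1

**Communication.** By Lemma 6.1, for each $h$ at most $ML+eL/\log(1+\alpha)$ batches have $x_{j,h}>\log(1+\alpha)$. Since $1/\log(1+\alpha)\le1+1/\alpha$, (5) gives $N\le H(M+e+e/\alpha)L$. An agent switches policy only when it communicates.

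**Regret.** For $k\in B_j$, define the Bellman errors
$$\Delta_{k,h}=Q_{p(j),h}-r_h-P_hV_{p(j),h+1},\qquad Y_k=\sum_{h=1}^H\Delta_{k,h}(s_{k,h},a_{k,h}).$$
Let $\mathbb E_k$ denote expectation given the history up to and including $m_k$, $s_{k,1}$ and $\pi_k$. This history determines the downloaded set, and hence the functions $\Delta_{k,h}$. As the actions are greedy, the sum telescopes in expectation:
$$\mathbb E_kY_k=V_{p(j),1}(s_{k,1})-V_1^{\pi_k}(s_{k,1}).$$
We always have $|Y_k|\le H^2$. By Lemma D.1 and (3), with probability at least $1-\delta/2$,
$$\sum_k(\mathbb E_kY_k-Y_k)\le2H^2\sqrt{2K\log(2/\delta)}\le\beta H\sqrt K.$$

Assume this event and that of Lemma 6.2. Since $r_h+P_hV_{p(j),h+1}$ takes values in the truncation interval $[0,H-h+1]$, the lemma gives
$$0\le\Delta_{k,h}\le\min\big\{H,\ 2\beta\|\phi\|_{\Lambda_{p(j),h}^{-1}}\big\}.$$
The left inequality implies $V_{p(j),h}\ge V_h^\star$ by backward induction on $h$. Therefore
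$$R(K)\le\sum_k\mathbb E_kY_k\le\beta H\sqrt K+\sum_{h=1}^H\sum_{k=1}^K\min\{H,2\beta u_{k,h}\}.$$

Fix $h$ and set aside the last episode of every stale batch. By Lemma 6.1, these episodes contribute at most $HML$ to the inner sum. What remains of a stale batch is empty or failed (2). By (6) and Lemma 6.1, the episodes not set aside thus satisfy $\sum_ku_{k,h}^2\le eL+\alpha ML$. By Cauchy–Schwarz they contribute at most $2\beta\sqrt{(e+M\alpha)KL}$. Summing over $h$ completes the proof. ∎

### A.2 Proof of Corollary 5.2

We have $\iota\ge1$, $\kappa\le d\tilde C$ and $T\le16e^\iota\beta\le16c_\beta e^{3\iota}$. For $c_\beta\ge140$, it follows that
$$20H\kappa\sqrt{\log T}\le20\sqrt{3+\log(16c_\beta)}\;dH\tilde C\iota\le\beta/2.$$
So (3) holds. Now (4) follows from Theorem 5.1, because $L\le d\ell$, $\ell\ge\log2$ and $R(K)\le HK$.

For the last claim, (3) gives $\beta\ge dH\max\{1,\sqrt\ell\}$. If $K\ge M^2/d$, then
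$$H^2ML\le dH^2\ell\sqrt{dK}\le\beta H\sqrt{dK\ell}.$$
If $M\le d^2H$, bound the minimum in (4) by the geometric mean:
$$\sqrt{H^3KML}\le dH^2\sqrt{KL}\le\beta H\sqrt{dK\ell}.\qquad∎$$

## Appendix B. Proofs of the Technical Lemmas

### B.1 Proof of Lemma 6.1

Drop the index $h$ and put $f_j=\log\det(\Lambda_j/\lambda)$. Since $\operatorname{tr}\Lambda_J\le d\lambda+K$, the AM–GM inequality gives $0=f_0\le\dots\le f_J\le L$. Over the batches of one agent, the nonnegative differences $f_j-f_{p(j)}$ telescope to at most $L$. So each agent has at most $L$ stale batches.

If $j$ is fresh, the eigenvalues of $\Lambda_{p(j)}^{-1}\Lambda_j$ are at least $1$ and have product at most $e$. Hence $\Lambda_{p(j)}^{-1}\preceq e\Lambda_j^{-1}$, and
$$x_j=\operatorname{tr}\big(\Lambda_{p(j)}^{-1}(\Lambda_j-\Lambda_{j-1})\big)\le e\operatorname{tr}\big(I-\Lambda_j^{-1}\Lambda_{j-1}\big)\le e(f_j-f_{j-1}).$$
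The last step applies $1-\nu\le-\log\nu$ to the eigenvalues of $\Lambda_j^{-1}\Lambda_{j-1}$. The sum over fresh $j$ is therefore at most $eL$. ∎

### B.2 Proof of Lemma 6.2

**Two martingale sums.** For a step $h$, a triple $\xi=(y,w,A)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{d\times d}$ and a set $E$ of episodes, define
$$V^\xi(s)=\max_a\big[\phi(s,a)^\top w+\|A\phi(s,a)\|_2\big]_{[0,H-h]},$$
$$Z(E,\xi)=\sum_{k\in E}\langle y,\phi_{k,h}\rangle\big(V^\xi(s_{k,h+1})-P_hV^\xi(s_{k,h},a_{k,h})\big).$$
For $t\in[K]$ and $n\in\{0,\dots,K\}^M$, let $U(t,n)=\{k\in[t]:k>n_{m_k}\}$.

Fix $h,\xi,t,n$, and let $E$ be $[t]$ or $U=U(t,n)$. Both $\mathbf 1\{k\in E\}$ and $\phi_{k,h}$ are known before $s_{k,h+1}$ is drawn. So Lemma D.1 applies to $\pm Z(E,\xi)$, with $\mathcal F_k$ the history through $a_{k,h}$ and
$$c_k=H|\langle y,\phi_{k,h}\rangle|\,\mathbf 1\{k\in E\},\qquad\sum_kc_k^2=H^2y^\top G_h(E)y.$$

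Let $\Xi$ be the grid of triples with all entries in $T^{-1}\mathbb Z\cap[-T,T]$. It has at most $(2T^2+1)^{3d^2}\le T^{9d^2}$ points. There are at most $\delta T/8$ pairs $(h,t)$ and at most $T^M$ vectors $n$. Use Lemma D.1 with $z=10d^2\log T$ for $[t]$ and with $z=(10d^2+M)\log T$ for $U$. With probability at least $1-\delta/4$, for all $h,t,n$ and all $\xi\in\Xi$,
$$
\begin{aligned}
y^\top G_h([t])y\le4(1+M\alpha)&\ \Longrightarrow\ Z([t],\xi)\le H\sqrt{80d^2(1+M\alpha)\log T},\\
y^\top G_h(U)y\le4M\alpha&\ \Longrightarrow\ -Z(U,\xi)\le H\sqrt{8M\alpha(10d^2+M)\log T}.
\end{aligned}\tag{7}
$$
Both bounds are at most $9H\kappa\sqrt{\log T}$. The rest of the proof is deterministic on this event.

**The server's data.** Fix $h$ and $1\le j\le N$, and write $\Lambda=\Lambda_{j,h}$. Suppose upload $j$ happens in episode $t$. Let $n_m$ be the last episode up to $t$ in which agent $m$ uploaded, or $0$ if there is none. Then $U=U(t,n)$ is the union of the buffers just after upload $j$, and $D_j=[t]\setminus U$.

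Each nonempty buffer failed (2) against an earlier server matrix, which is $\preceq\Lambda$. By (6),
$$G_h(U)\preceq M\alpha\Lambda,\qquad G_h([t])\preceq(1+M\alpha)\Lambda.$$
Adding the two lines of (7) gives
$$Z(D_j,\xi)\le18H\kappa\sqrt{\log T}\quad\text{for all }\xi\in\Xi\text{ with }\|y\|_\Lambda\le2.\tag{8}$$
This also holds for $j=0$, where the sum is empty, so from now on let $0\le j\le N$.

**Rounding.** Take any $y$ with $\|y\|_\Lambda\le1$. Let $\xi=(y,w_{j,h+1},\beta\Lambda_{j,h+1}^{-1/2})$, or $\xi=(y,0,0)$ if $h=H$. Then $V^\xi=V_{j,h+1}$. The entries of the three components are bounded in absolute value by $\lambda^{-1/2}$, $HK/\lambda$ and $\beta\lambda^{-1/2}$ respectively, and hence by $T$.

Round every entry toward zero to obtain $\xi'=(y',w',A')\in\Xi$. Then $\|y-y'\|_2\le\sqrt d/T$ and
$$\|V^\xi-V^{\xi'}\|_\infty\le\|w-w'\|_2+\|A-A'\|_F\le2d/T.$$
By the definition of $T$ and the bound $\beta\ge\sqrt{d\lambda}$,
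$$\|y'\|_\Lambda\le1+\frac{\sqrt{d(\lambda+K)}}T\le2,\qquad |Z(D_j,\xi)-Z(D_j,\xi')|\le\frac{K(4d\lambda^{-1/2}+H\sqrt d)}T\le1.$$
Applying (8) to $\xi'$ yields $Z(D_j,\xi)\le20H\kappa\sqrt{\log T}$.

**Ridge regression.** Put $\theta=\gamma_h+\int V_{j,h+1}\,d\mu_h$. Then $\phi^\top\theta=r_h+P_hV_{j,h+1}$ and $\|\theta\|_2\le H\sqrt d$. By (1) and (3),
$$y^\top\Lambda(w_{j,h}-\theta)=Z(D_j,\xi)-\lambda\langle y,\theta\rangle\le20H\kappa\sqrt{\log T}+H\sqrt{d\lambda}\le\beta.$$
Maximizing over $y$ gives $\|w_{j,h}-\theta\|_\Lambda\le\beta$, and the lemma follows by Cauchy–Schwarz. ∎

## Appendix C. Proof of the Lower Bounds

**Proposition 5.4, part 1.** Let $n=\lfloor(d-1)/2\rfloor\ge d/4$ and take states $0,\dots,n$. State $0$ is absorbing and pays nothing. In a state $i\ge1$, the first action pays $0$ and leads to $0$, while the second pays $1$ and stays at $i$. Give these $2n$ state-action pairs distinct standard basis vectors as features, and give both pairs at state $0$ one further basis vector. Assumption 3.1 holds.

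Run sweeps $(i,t)\in[n]\times[H]$ in lexicographic order. In sweep $(i,t)$, every agent plays one episode from state $i$. Stop after $K$ episodes, continuing arbitrarily if $K>nHM$.

We claim that every episode of sweep $(i,t)$ takes the first action by step $t$. By induction, no episode of an earlier sweep is in state $i$ at step $t$. An agent downloads only after its own episodes, so its data come from earlier sweeps. Its two $Q$-values at state $i$ and step $t$ are therefore equal, which proves the claim.

Each episode of this sweep thus has regret at least $H-t+1$. These bounds average at least $H/2$ over every initial segment of the first $nHM$ episodes. Hence $R(K)\ge\frac H2\min\{K,nHM\}$. ∎

**Proposition 5.4, part 2.** Take states $0,1,2$, and start every episode at $0$. For $i\in\{1,2\}$, action $i$ at state $0$ and both actions at state $i$ have feature $\sqrt{2/d}\,\mathbf e_i$, reward $i/2$ and next state $i$. Assumption 3.1 holds, with the $i$th coordinate of $\mu_h$ a mass $\sqrt{d/2}$ at state $i$ and $\gamma_h=\sqrt{d/2}\,(\tfrac12\mathbf e_1+\mathbf e_2)$.

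Put $b=\beta\sqrt{2/(d\lambda)}\le H/2$. Suppose a downloaded set consists of $n\ge0$ episodes that all began with action $1$, and let $\rho=2n/(2n+d\lambda)$. By (1), the $Q$-values $q_h$ of the first feature satisfy $q_{H+1}=0$ and
$$q_h=\Big[\rho\big(\tfrac12+q_{h+1}\big)+\sqrt{1-\rho}\;b\Big]_{[0,H-h+1]}.$$
Since $\sqrt{1-\rho}\ge1-\rho$, backward induction gives $q_h\ge\min\{b,(H-h+1)/2\}$. So $q_1\ge b=Q_1(0,2)$, and action $1$ is chosen again. By induction, every episode has regret $H/2$. ∎

## Appendix D. Auxiliary Lemma

**Lemma D.1 (Azuma–Hoeffding; cf. Azuma, 1967).** Let $(\mathcal F_k)$ be a filtration. For $k\in[K]$, let $X_k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E[X_k\mid\mathcal F_k]=0$ and $|X_k|\le c_k$, where $c_k$ is bounded and $\mathcal F_k$-measurable. For all constants $v,z>0$,
$$\Pr\Big(\sum_kX_k>\sqrt{2vz}\ \text{ and }\ \sum_kc_k^2\le v\Big)\le e^{-z}.$$

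*Proof.* By convexity, $\mathbb E[e^{sX_k}\mid\mathcal F_k]\le\cosh(sc_k)\le e^{s^2c_k^2/2}$. Hence $\mathbb E\exp\big(s\sum_kX_k-\frac{s^2}2\sum_kc_k^2\big)\le1$. For $s=\sqrt{2z/v}$, the exponent exceeds $z$ on the stated event, and Markov's inequality gives the bound. ∎
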